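\documentclass[a4paper,11pt,leqno]{amsart}
\usepackage{amssymb}
\usepackage{a4wide}
\allowdisplaybreaks

\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Theorem}[Definition]{Theorem}
\newenvironment{remark}{\par\medskip\noindent\textbf{Remark.}}{\hfill$\diamond$\par\medskip}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lin}{\mathcal L}
\newcommand{\Adj}{\widetilde{\mathcal L}}
\newcommand{\Dop}{\mathcal D}
\newcommand{\Tr}{\mathcal T}
\newcommand{\Oh}{O(h^\infty)}
\newcommand{\ent}{\mathrm{ent}}
\DeclareMathOperator{\dist}{dist}

\title[Optimal Control through Shocks using Particle Methods]{Optimal Control through Shocks using Particle Methods: the Sharp Viscosity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

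\begin{document}

\begin{abstract}
We study optimal control problems for the viscous Burgers equation and, more generally, for convex scalar fluxes. State and adjoint are discretised by Gaussian particles of a single width $\eps$, which start at distance $h$ and move with the computed flow. We show that this method resolves shock layers down to the viscosity $\nu\approx\eps\sqrt h$. This scale can be nearly as small as $h^{3/2}$, far below both the spacing and the width of the particles. Above the threshold, state, adjoint and gradient converge faster than any power of $h$, for arbitrary shock patterns and without remeshing. Optimisation and discretisation then commute to the same accuracy. For strictly convex fluxes the exponent of the threshold is sharp, and the optimal values converge to that of the inviscid problem with any order below $3/2$.
\end{abstract}

\maketitle

\noindent{\bf Subject (MSC).} 49M25, 65M15, 76M28, 35L67, 41A30

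\section{Introduction}

Particle methods are attractive for convection dominated flows because the unknowns travel with the flow. In particular they accumulate in shocks. It is not clear that a smoothed particle method gains anything from this, since each particle keeps its width while the shock layer becomes thinner with the viscosity. In optimal control there is a further difficulty. The adjoint has layers of its own, which run out of the shocks, and it has to be computed on the particles of the state.

We treat these questions for the following spaces.

\begin{Definition}\label{def:space}
Let $\delta_\eps(x):=(\sqrt\pi\eps)^{-1}\exp(-x^2/\eps^2)$. The particle space with pairwise distinct positions $\Phi=(\Phi_1,\dots,\Phi_N)\in\R^N$ is
\[
 V(\Phi):=\Big\{\sum_{i=1}^N\alpha_i\,\delta_\eps(\cdot-\Phi_i)\ \Big|\ \alpha\in\R^N\Big\}.
\]
\end{Definition}

The classical analysis of Raviart \cite{Ra} gives errors of the form $\eps^r+(h/\eps)^m$, where $h$ is the initial spacing. Later reconstructions allow a smoothing length proportional to $h$, see \cite{CoP,CP,KR}. These results assume a regular velocity field, and the finest scale they resolve is $h$. In a shock with viscosity $\nu$ the velocity gradient is of order $1/\nu$.

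Shocks can be represented more accurately if the local scale of the basis adapts. Examples are moving meshes \cite{Lu}, merging and insertion of particles \cite{FS} and, in approximation theory, Gaussians with free widths \cite{HR,Da}. No such device is used here.

The known convergence results for adjoints of difference schemes across shocks use a viscosity of at least the order of the mesh size. Giles and Ulbrich \cite{GU} recover the inviscid gradient with $\nu=h^b$, $2/3<b<1$, and modified end data allow $\nu=O(h)$, see \cite{SSUM}. For the convergence of minimisers we refer to \cite{CPZ}.

Our starting point is the work of Marburger and Pinnau \cite{MP}. They discretise a control problem for the viscous Burgers equation by a Galerkin method in moving particle spaces, with the adjoint on the particles of the state. For fixed $\nu$, and assuming that the discrete equations are solvable, they give the error bound $\eps^r+h^m/\eps^{m+1}$, with $r=2$ for Gaussians. The order of optimisation and discretisation for particle methods is studied in \cite{MMP}.

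In this paper we determine how small the viscosity may be in the scheme of \cite{MP}. The state equation is
\begin{equation}\label{eq:state}
 \partial_ty+\partial_xf(y)-\nu\partial_{xx}y=\chi(x)u(t)\quad\text{in }\R\times(0,T),\qquad y(0)=y_0,
\end{equation}
with smooth, compactly supported data and a smooth convex flux, for instance $f(y)=y^2/2$. There are $N\simeq1/h$ particles. For $\eps=h^a$, $0<a<1$, and $\nu=h^b$, $b>0$, the results read as follows.
\begin{enumerate}
\item If $b<a+\frac12$, the errors of state, adjoint and gradient are smaller than any power of $h$, uniformly over the admissible controls. This also holds for the exact derivative of the discrete cost, which includes the derivatives of the particle positions (theorems \ref{thm:main} and \ref{thm:gradient}). Nothing is assumed about the number, strength or interaction of the shocks.
\item If $b>a+\frac12$, $f''>0$ and a shock is present, the uniform error of the state is asymptotically at least half the jump, wherever the particles are placed (theorem \ref{thm:sharp}).
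\item If $b<a+\frac12$ and $f''>0$, the discrete cost approximates the cost of the inviscid problem up to $C\nu|\log\nu|$, and the discrete optimal controls converge to the set of inviscid ones (theorem \ref{thm:inviscid}). Taking $a$ close to $1$ gives every order below $3/2$ for the optimal value.
\end{enumerate}
Thus $N$ particles of equal width resolve layers for which a uniform grid needs almost $N^{3/2}$ points.

The reason is as follows. A shock of strength $s$ contains frequencies of order $s/\nu$, and it has absorbed at least $n\simeq s/h$ particles. A cluster of $n$ Gaussians behaves like the first $n$ Hermite functions, as is familiar from \cite{DF,CB}, and therefore contains frequencies up to $\sqrt n/\eps$. For $s\simeq1$ the two frequencies agree at $\nu=\eps\sqrt h$. To turn this into a proof we bound all derivatives of state and adjoint by the local particle mass. We then show that counting particles suffices for approximation, however close they are. Finally we prove a stability estimate which is polynomial in $1/\nu$, whereas the plain energy estimate gives $\exp(C/\nu)$.

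Several tools are borrowed. Zero counting by Jensen's formula is classical in the Fock space \cite{Zh}, and discs of radius $\sqrt n$ attached to $n$-fold points appear in \cite{BHKM}. The inverse inequality is due to Erd\'elyi \cite{Er}. Backward stochastic characteristics for the Burgers equation are discussed in \cite{ED}, and one-sided Lipschitz bounds for dual equations in \cite{Ta}. The combination of a G\aa rding inequality with duality goes back to Schatz \cite{Sc}.

Section \ref{sec:cont} treats the continuous problem and section \ref{sec:part} the particle spaces. Convergence is proved in section \ref{sec:discr}. The inviscid limit and the lower bounds follow in section \ref{sec:limit}.

We write $H:=L^2(\R)$, with inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$, and $\|\cdot\|_\infty$ for the supremum norm. We fix $0<\gamma\le\frac12$, set $\eta:=\gamma/2$ and assume, unless stated otherwise, that $h$ is sufficiently small and
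\begin{equation}\label{eq:regime}
 h^{1-\gamma}\le\eps\le h^\gamma,\qquad \eps\,h^{1/2-\gamma}\le\nu\le h^\gamma .
\end{equation}
In particular $\nu\ge h^{3/2}$. The constants $c,C,C_k>0$ depend on the data, on $\gamma$ and on the index $k$. They do not depend on $h,\eps,\nu,x,t$ or the admissible control. A quantity is $\Oh$ if it is bounded by $C_kh^k$ for every $k$.

\section{Optimal Control Problem}\label{sec:cont}

Let $f\in C^\infty(\R)$ with $f''\ge0$, and let $y_0,y_d,\chi\in C_0^\infty(\R)$ be supported in $[-L_0,L_0]$. For $T,\sigma>0$ and real bounds $u_l\le u_u$ we set
\[
 U_{ad}:=\{u\in H^1(0,T)\mid u_l\le u\le u_u\},\qquad
 J(y,u):=\frac12\|y(T)-y_d\|^2+\frac\sigma2\|u\|_{H^1(0,T)}^2 .
\]
By standard parabolic theory \cite{LSU}, equation \eqref{eq:state} has a unique bounded solution $y=y(u)$, and $y\in C^1([0,T];H^k(\R))$ for all $k$. The control problem is
\[
 (\mathcal P)\qquad\text{minimise }\hat J(u):=J(y(u),u)\quad\text{over }U_{ad}.
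\]
With the velocity $v:=f'(y)$ we define
\[
 \Lin z:=\partial_tz+\partial_x(vz)-\nu\partial_{xx}z,\qquad
 \Adj q:=\partial_tq+v\partial_xq+\nu\partial_{xx}q,\qquad
 \Dop:=\partial_t+v\partial_x-\nu\partial_{xx}.
\]
Integration by parts gives
\begin{equation}\label{eq:pairing}
 \frac{d}{dt}\ip zq=\ip{\Lin z}q+\ip z{\Adj q}.
\end{equation}
The adjoint state solves $\Adj p=0$, $p(T)=y_d-y(T)$, and
\begin{equation}\label{eq:grad}
 \hat J'(u)w=\sigma\ip uw_{H^1(0,T)}-\int_0^T\ip\chi{p(t)}\,w(t)\,dt .
\end{equation}

We start with two standard lemmas.

\begin{Lemma}\label{lem:local}
Let $0<\theta\le1$ and let $U$ be a classical solution, smooth in $x$, of
\[
 \partial_tU+B(x,t,U)\,\partial_xU-\partial_{xx}U=F(x,t)\qquad\text{in }(-1,1)\times[0,\theta].
\]
Assume bounds for $U$, for $F$ and its $x$-derivatives, and for $B$ and its $(x,U)$-derivatives on the range of $U$. If $\theta<1$, assume also bounds for all derivatives of $U(\cdot,0)$. Then each $\partial_x^kU(0,\theta)$ is bounded in terms of these bounds, independently of $\theta$.
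\end{Lemma}
\begin{proof}
Suppose that $U,\dots,\partial_x^kU$ are bounded on a cylinder. Then $\partial_x^kU$ solves a heat equation with bounded drift and bounded right hand side. The interior $W^{2,1}_4$ estimate and the parabolic embedding theorem \cite[\S IV.10 and lemma II.3.3]{LSU} bound $\partial_x^{k+1}U$ on a smaller cylinder with the same final time. If $\theta<1$, we apply them to $\partial_x^kU-\partial_x^kU(\cdot,0)$, extended by zero to negative times. Induction on $k$ gives the claim.
\end{proof}

\begin{Lemma}\label{lem:basic}
There are $M,K>0$ such that for all $0<\nu\le1$ and $u\in U_{ad}$
\[
 |y|,|v|\le M,\qquad \partial_xy,\ \partial_xv\le K,\qquad\|\partial_xy(t)\|_{L^1}\le C,\qquad|\partial_x^ky|\le C_k\nu^{-k}.
\]
With $L:=L_0+(M+1)T+1$ we have $|y(x,t)|\le M\exp((L-1-|x|)/\nu)$. Moreover, $\|y(t)\|_{H^k}\le C_k\nu^{-k}$, and $|\partial_xv|\le C$ for $|x|\ge L$.
\end{Lemma}
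\begin{proof}
We have $\Dop y=\chi u$, $\Dop\partial_xy=-f''(y)(\partial_xy)^2+\chi'u$ and $\Lin\partial_xy=\chi'u$. The maximum principle for $\Dop$ and the $L^1$ estimate for $\Lin$ give the first three bounds. We take $M\ge\|y_0\|_\infty+T\|\chi u\|_\infty$. The fourth bound is lemma \ref{lem:local} after rescaling space and time by $\nu$. The decay follows from the supersolutions
\[
 (\|y_0\|_\infty+t\|\chi u\|_\infty)\exp\big((L_0+(M+1)t\pm x)/\nu\big).
\]
The Landau--Kolmogorov inequality on half lines then gives
\begin{equation}\label{eq:decay}
 |\partial_x^ky(x,t)|\le C_k\nu^{-k}\exp\big((L-1-|x|)/(2\nu)\big)\qquad\text{for }|x|\ge L,
\end{equation}
which implies the remaining claims.
\end{proof}

Let $\Psi(t;\tau,x)$ be the position at time $t$ of the trajectory $\dot\xi=v(\xi,t)$ with $\xi(\tau)=x$. With $\Lambda:=\exp(KT)$ we have $0<\partial_x\Psi(t;\tau,x)\le\Lambda$ for $\tau\le t$. The \emph{mass} of an interval $I$ at time $t$ is
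\[
 \mu_t(I):=|\Psi(0;t,I)|,\qquad\text{so that}\qquad |I|/\Lambda\le\mu_t(I)\le|I|+2MT .
\]
It is preserved by the flow. For $j=1,\dots,4$ we introduce radii and local masses
\[
 R_j:=\sqrt\nu\,|\log h|^j,\qquad m_j(x,t):=\mu_t([x-R_j,x+R_j]).
\]
Then $R_4\to0$ and $\sqrt\nu\le m_j\le C$. Since $2\Lambda R_j\le R_{j+1}$, every trajectory $\xi$ satisfies
\begin{equation}\label{eq:mono}
 \mu_\tau\big([\xi(\tau)-2R_j,\xi(\tau)+2R_j]\big)\le m_{j+1}(\xi(t),t)\qquad\text{for }\tau\le t,\ j\le3 .
\end{equation}

\begin{Lemma}\label{lem:shadow}
Let $Z:[t_1,t_2]\to\R$ be continuous, and let $Z(t)-\int_{t_1}^tv(Z(\tau),\tau)\,d\tau$ have oscillation at most $\omega$. Then $|Z(t_2)-\Psi(t_2;t_1,Z(t_1))|\le\Lambda\omega$.
\end{Lemma}
\begin{proof}
Let $d(t):=Z(t)-\Psi(t;t_1,Z(t_1))$ and let $t_0$ be its last zero. After $t_0$ the sign of $d$ is constant, so $\partial_xv\le K$ gives $|d(t)|\le\omega+K\int_{t_0}^t|d|\,d\tau$. Now apply Gronwall's lemma.
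\end{proof}

The next lemma shows that the state can oscillate only where mass has accumulated. For a continuous path $\xi$ we put
\[
 \bar y_\xi(t):=y_0(\xi(0))+\int_0^t\chi(\xi(\tau))u(\tau)\,d\tau .
\]

\begin{Lemma}\label{lem:osc}
Let $I$ be a bounded interval, $I^+$ its closed $R_1$-neighbourhood and $\xi$ a trajectory with $\xi(t)\in I$. Then
\[
 |y(x,t)-\bar y_\xi(t)|\le C\mu_t(I^+)\qquad\text{for }x\in I .
\]
In particular, the oscillation of $v(t)$ on $I$ is at most $C\mu_t(I^+)$.
\end{Lemma}
\begin{proof}
Let $W$ be a Brownian motion and let $Z$ solve
\[
 Z(\tau)=x-\int_\tau^tv(Z(\tau'),\tau')\,d\tau'+\sqrt{2\nu}\,W(t-\tau),\qquad0\le\tau\le t .
\]
It\^o's formula and $\Dop y=\chi u$ give $y(x,t)=\mathbb E\,\bar y_Z(t)$. Consider the event
\[
 2\Lambda\sqrt{2\nu}\max_{[0,T]}|W|\le R_1 .
\]
On this event lemma \ref{lem:shadow} gives $\Psi(t;\tau,Z(\tau))\in I^+$ for every $\tau$. Hence $Z(\tau)$ and $\xi(\tau)$ both lie in the interval $\Psi(\tau;t,I^+)$, whose length is at most $\Lambda\mu_t(I^+)$. As $y_0$ and $\chi$ are Lipschitz continuous, $|\bar y_Z(t)-\bar y_\xi(t)|\le C\mu_t(I^+)$.

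On the complement the difference is bounded by $2M$. The probability of the complement is at most $4\exp(-c|\log h|^2)\le\sqrt\nu\le\mu_t(I^+)$.
\end{proof}

\begin{Theorem}\label{thm:state}
For all $k\ge1$, $x\in\R$ and $t\in[0,T]$
\[
 |\partial_x^ky(x,t)|+|\partial_x^kv(x,t)|\le C_k\,m_2(x,t)^{k+1}\nu^{-k}.
\]
\end{Theorem}
\begin{proof}
Let $s:=m_2(x,t)$ and $r:=\nu/s$, so that $r\le\sqrt\nu\le s\le C$. The case $t=0$ follows from $s^{k+1}\nu^{-k}\ge1$. For $t>0$ let $\xi$ be the trajectory through $(x,t)$, let $t_1:=\max(0,t-r^2/\nu)$ and
\[
 U(\hat x,\hat t):=s^{-1}\big(y(\xi(\tau)+r\hat x,\tau)-\bar y_\xi(\tau)\big),\qquad\tau=t_1+r^2\hat t/\nu\in[t_1,t],\quad|\hat x|<1 .
\]
Lemma \ref{lem:osc} with $I=[\xi(\tau)-R_1,\xi(\tau)+R_1]$ and \eqref{eq:mono} give $|U|\le C$. The function $U$ solves the equation of lemma \ref{lem:local} with
\[
 B=\frac{f'(\bar y_\xi+sU)-f'(\bar y_\xi+sU(0,\hat t))}s,\qquad
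 F=\frac{r^2}{\nu s}\big(\chi(\xi+r\hat x)-\chi(\xi)\big)u ,
\]
where $U(0,\hat t)$ is regarded as a given function of time. The required bounds on $B$ and $F$ follow from $s\le C$, $r\le s$ and $r^2\le\nu$. If the rescaled time interval is shorter than $1$, then $t_1=0$, and $U(\hat x,0)=s^{-1}(y_0(\xi(0)+r\hat x)-y_0(\xi(0)))$ has bounded derivatives. Hence $|\partial_x^ky(x,t)|\le C_ksr^{-k}$. The bound for $v$ follows from the chain rule and $s\le C$.
\end{proof}

The adjoint at time $t$ is influenced by shocks that a trajectory meets later. It suffices to look ahead by $\eps^2/\nu$, the diffusion time across one particle.

\begin{Definition}\label{def:adapted}
With $t^*:=\min(T,t+\eps^2/\nu)$, the local frequency is
\[
 \lambda(x,t):=\max\Big(\frac1\eps,\ \frac{m_4(\Psi(t^*;t,x),t^*)}\nu\Big).
\]
A function $\psi\in C^\infty(\R)$, depending on the parameters, is called adapted at time $t$ if
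\[
 |\psi^{(k)}(x)|\le C_k\lambda(x,t)^k\quad(k\ge0,\ x\in\R)\qquad\text{and}\qquad\|\psi\|_{L^2(|x|>3L)}=\Oh .
\]
\end{Definition}

The function $\lambda$ is continuous, and $m_3/\nu\le\lambda\le h^{-2}$ by \eqref{eq:mono}. Theorem \ref{thm:state} and \eqref{eq:decay} show that $y(t)$ and
$\nu\partial_ty(t)=\nu\chi u-\nu v\partial_xy+\nu^2\partial_{xx}y$
are adapted at time $t$.

\begin{Theorem}\label{thm:dual}
Let $t_0\in[0,T]$ and assume
\begin{equation}\label{eq:enddata}
 |\psi^{(k)}(x)|\le C_k\big(m_3(x,t_0)/\nu\big)^k\quad(k\ge0),\qquad|\psi(x)|\le C\exp((L+1-|x|)/\nu).
\end{equation}
Let $q$ solve $\Adj q=0$, $q(t_0)=\psi$. Then $q(t)$ is adapted at time $t$ and $\|q(t)\|\le C$ for all $t\le t_0$. This applies in particular to the adjoint state $p$.
\end{Theorem}
\begin{proof}
The maximum principle and barriers as in lemma \ref{lem:basic} give
\[
 |q(x,t)|\le C\min\big(1,\exp((2L-|x|)/\nu)\big).
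\]
It remains to bound the derivatives for $t<t_0$. Let $\xi$ be the trajectory through $(x,t)$, $s:=m_4(\xi(t^*),t^*)$ and $r:=1/\lambda(x,t)$. Then $r\le\eps$ and $r\le\nu/s\le\sqrt\nu$. Therefore $t_1:=\min(t_0,t+r^2/\nu)\le t^*$, and \eqref{eq:mono} yields
\begin{equation}\label{eq:tube}
 m_2(x',\tau)\le m_3(x',\tau)\le s\qquad\text{for }|x'-\xi(\tau)|\le r,\quad t\le\tau\le t_1 .
\end{equation}
The function $U(\hat x,\hat t):=q(\xi(\tau)+r\hat x,\tau)$, with $\tau=t_1-r^2\hat t/\nu$, solves the equation of lemma \ref{lem:local} with $F=0$ and
\[
 B=-\frac r\nu\big(v(\xi+r\hat x,\tau)-v(\xi,\tau)\big).
\]
By theorem \ref{thm:state}, \eqref{eq:tube} and $rs/\nu\le1$, the function $B$ and its $\hat x$-derivatives are bounded. If the rescaled time interval is shorter than $1$, then $t_1=t_0$, and the derivatives of $U(\cdot,0)$ are bounded by \eqref{eq:enddata} and \eqref{eq:tube}. Hence $|\partial_x^kq(x,t)|\le C_kr^{-k}$.

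Finally, $y_d-y(T)$ satisfies \eqref{eq:enddata} with $t_0=T$, by lemma \ref{lem:basic} and theorem \ref{thm:state}.
\end{proof}

The following lemma compares the local frequency with the available mass. The threshold in \eqref{eq:regime} enters here.

\begin{Lemma}\label{lem:mass}
For every $(x,t)$ there are $\ell\ge h^{-\eta}\eps^2\lambda(x,t)$ and an interval $I\subset[x-\ell/2,x+\ell/2]$ such that
\[
 \mu_t(I)\ge18\,h\,\ell^2/\eps^2\qquad\text{and}\qquad\Psi(0;t,I)\subset[x-2L,x+2L].
\]
\end{Lemma}
\begin{proof}
If $\lambda(x,t)=1/\eps$, take $\ell=h^{-\eta}\eps\le1$ and $I=[x-\ell/2,x+\ell/2]$. Then
\[
 \frac{h\ell^2}{\eps^2\mu_t(I)}\le\frac{\Lambda h^{1-\eta}}\eps\le\Lambda h^\eta ,
\]
and the inclusion follows from $|v|\le M$.

Otherwise let $\xi$ be the trajectory through $(x,t)$. For $k\ge1$ define
\[
 I_k(\tau):=\Psi\big(\tau;t^*,[\xi(t^*)-kR_4,\xi(t^*)+kR_4]\big),
\]
and let $s_k$ be its mass, which does not depend on $\tau$. We have $x\in I_k(t)$ and $s_k\ge s_1=\nu\lambda(x,t)\ge\nu/\eps$.

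Let $n:=\lceil1/\eta\rceil$. There is $k\le n$ with $s_{k+1}\le h^{-\eta}s_k$. Indeed, otherwise $s_{n+1}\ge h^{-1}\sqrt\nu\ge h^{-1/4}$, whereas $s_{n+1}\le C$. We fix such a $k$ and take $I:=I_k(t)$.

Since $\Lambda R_1\le R_4$, the $R_1$-neighbourhood of $I_k(\tau)$ lies in $I_{k+1}(\tau)$ for $\tau\le t^*$. By lemma \ref{lem:osc}, the velocities of the end points of $I_k(\tau)$ differ by at most $Cs_{k+1}$. As $t^*-t\le\eps^2/\nu$, we obtain $|I|\le\ell/2$ for
\[
 \ell:=C\big(R_4+h^{-\eta}s_k\eps^2/\nu\big)\ge h^{-\eta}\eps^2\lambda(x,t)
\]
with a suitable $C\ge1$. Using $\nu/\eps\le s_k\le C$ and \eqref{eq:regime} we find
\[
 \frac{h\ell^2}{\eps^2s_k}\le C\Big(\frac{h\nu|\log h|^8}{\eps^2s_k}+\frac{h^{1-2\eta}\eps^2s_k}{\nu^2}\Big)
 \le C\big(h^\gamma|\log h|^8+h^\gamma\big)\le\frac1{18}.
\]
The points of $\Psi(0;t,I)$ are within $kR_4+2MT\le2L$ of $x$.
\end{proof}

\section{Discretisation via Particle Methods}\label{sec:part}

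In this section the positions $\Phi_i$ are arbitrary distinct points. We denote by $P$ the orthogonal projection of $H$ onto $V(\Phi)$ and put $Q:=\mathrm{Id}-P$. The space $V^{(i)}$ is spanned by all particles except the $i$-th. Particles in a shock come exponentially close to each other, so none of the estimates may depend on their separation.

\begin{Lemma}\label{lem:inverse}
Let $\phi$ be a linear combination of $N$ translates of $\delta_\eps$ and of their first derivatives. Then
\[
 \|\phi^{(k)}\|_{L^q}\le C_k\big(\sqrt N/\eps\big)^k\|\phi\|_{L^q}\qquad\text{for }q\in\{2,\infty\},\ k\ge1 .
\]
\end{Lemma}
\begin{proof}
Erd\'elyi \cite{Er} proves $\|\phi^{(k)}\|_{L^q(\R)}\le(c^{1+1/q}kn)^{k/2}\|\phi\|_{L^q(\R)}$, $0<q\le\infty$, with an absolute constant $c$. Here $\phi=\sum_j\pi_j(x)\exp(-(x-a_j)^2)$ with real $a_j$ and real polynomials $\pi_j$ such that $\sum_j(\deg\pi_j+1)\le n$. We take $n=2N$ and rescale.
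\end{proof}

\begin{Lemma}\label{lem:proj}
The projection $P$ depends smoothly on $\Phi$, and
\[
 \|(\partial_{\Phi_i}P)\psi\|\le\eps^{-1}\dist(\psi,V^{(i)})\le\eps^{-1}\|\psi\|\qquad\text{for }\psi\in H .
\]
\end{Lemma}
\begin{proof}
The functions $g_j:=\delta_\eps(\cdot-\Phi_j)$ are linearly independent, which gives smoothness. Let $a:=\Phi_i$, let $Q_i$ be the orthogonal projection onto $(V^{(i)})^\perp$, and put
\[
 w:=Q_ig_i/\|Q_ig_i\|,\qquad\zeta:=\partial_aw .
\]
Then $P=\mathrm{Id}-Q_i+w\otimes w$. The function $\zeta$ is orthogonal to $V^{(i)}$ and to $w$, hence to $V(\Phi)$. Therefore $\partial_aP=\zeta\otimes w+w\otimes\zeta$ vanishes on $V^{(i)}$ and has norm $\|\zeta\|$.

Let $A:=x+\frac{\eps^2}2\partial_x$ and $A^*=x-\frac{\eps^2}2\partial_x$. We have $Ag_j=\Phi_jg_j$ and $(A-a)\partial_ag_i=g_i$. Since $\ip\zeta{g_i}=0$, the function
\[
 G(x):=\frac2{\eps^2g_i(x)}\int_x^\infty g_i\zeta\,dx'
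\]
decays rapidly in both directions. It solves $(A^*-a)G=\zeta$, and integration by parts gives
\[
 \|\zeta\|^2=\|(A-a)G\|^2+\eps^2\|G\|^2 .
\]
For $j\ne i$ we have $0=\ip\zeta{g_j}=(\Phi_j-a)\ip G{g_j}$, so $G=Q_iG$. Consequently
\[
 \|\zeta\|^2=\frac{\ip\zeta{\partial_ag_i}}{\|Q_ig_i\|}=\frac{\ip G{g_i}}{\|Q_ig_i\|}=\ip Gw\le\|G\|\le\frac{\|\zeta\|}\eps .\qedhere
\]
\end{proof}

The usual approximation estimates involve the largest gap between the particles. The next theorem involves their number instead, so that clusters improve the resolution.

\begin{Theorem}\label{thm:approx}
Let $S:=[-4L,4L]$ and let $\lambda:S\to[1/\eps,h^{-2}]$ be continuous. Assume that for every $x\in S$ there is $\ell\ge h^{-\eta}\eps^2\lambda(x)$ with
\begin{equation}\label{eq:count}
 \#\{i\mid|\Phi_i-x|\le\ell\}\ge16\,\ell^2/\eps^2 .
\end{equation}
If $\psi\in C^\infty(\R)$ is supported in $S$ and $|\psi^{(k)}|\le C_k\lambda^k$ for all $k\ge0$, then $\|Q\psi\|=\Oh$.
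\end{Theorem}
\begin{proof}
For $g\in H$, $z=a+ib\in\mathbb C$ and $c_\eps:=(2/(\pi\eps^2))^{1/4}$ define the entire function
\[
 F_g(z):=c_\eps\int_\R g(x)\exp\big(-(x-z)^2/\eps^2\big)\,dx
\]
and the transform
\[
 \Tr g(z):=\exp(-b^2/\eps^2)F_g(z)=c_\eps\int_\R g(x)\exp\Big(\frac{-(x-a)^2+2ib(x-a)}{\eps^2}\Big)dx .
\]
The Cauchy--Schwarz inequality and Plancherel's theorem give
\begin{equation}\label{eq:isometry}
 |\Tr g(z)|\le\|g\|,\qquad\|\Tr g\|_{L^2(\mathbb C)}^2=\pi\eps^2\|g\|^2 .
\end{equation}
Let $g\perp V(\Phi)$ with $\|g\|=1$. We have to show $\ip\psi g=\Oh$. Put
\[
 \rho(x):=h^{-\eta}\eps^2\lambda(x),\qquad D:=\{z\in\mathbb C\mid|z-x|\le\rho(x)\text{ for some }x\in S\}.
\]
Then $h^{-\eta}\eps\le\rho\le h^{-3}$, and $D$ is compact with area at most $Ch^{-6}$.

First we show that $\Tr g$ is small in $D$. Orthogonality means $F_g(\Phi_i)=0$ for all $i$. Let $z=a+ib$ with $|z-x|\le\rho(x)$ and $F_g(z)\ne0$, and take $\ell$ from \eqref{eq:count}. At least $16\ell^2/\eps^2$ zeros of $F_g$ lie within $2\ell$ of $z$. We apply Jensen's formula on the circle of radius $2\mathrm e\ell$ around $z$. Each of these zeros contributes at least $1$. By \eqref{eq:isometry}, the mean of $\log|F_g|$ on the circle is at most $(b^2+2\mathrm e^2\ell^2)/\eps^2$. Hence
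\[
 \log|\Tr g(z)|\le(2\mathrm e^2-16)\ell^2/\eps^2\le-h^{-2\eta},
\]
and $\|\Tr g\|_{L^2(D)}=\Oh$.

Next we show that $\Tr\psi$ is small outside $D$. Since $\eps\lambda\ge1$,
\[
 \big|(1-\eps^2\partial_{xx})^k\big[\psi(x)\exp(-(x-a)^2/\eps^2)\big]\big|\le C_k(\eps\lambda(x))^{2k}\big(1+(x-a)^2/\eps^2\big)^{-k}.
\]
The operator $1-\eps^2\partial_{xx}$ multiplies $\exp(2ibx/\eps^2)$ by $1+4b^2/\eps^2$, and
\[
 (1+4b^2/\eps^2)(1+(x-a)^2/\eps^2)\ge|z-x|^2/\eps^2 .
\]
Integration by parts therefore yields
\[
 |\Tr\psi(z)|\le C_k\eps^{-1/2}h^{2k\eta}\int_S\Big(\frac{\rho(x)}{|z-x|}\Big)^{2k}dx\qquad\text{for }z\notin D,\ k\ge1 .
\]
For fixed $x$ the integrand has norm at most $C\rho(x)$ in $L^2(\mathbb C\setminus D)$. Minkowski's inequality gives $\|\Tr\psi\|_{L^2(\mathbb C\setminus D)}\le C_kh^{2k\eta-4}$.

Finally, by \eqref{eq:isometry} and $\|\psi\|\le C$,
\[
 \pi\eps^2|\ip\psi g|\le\|\Tr\psi\|_{L^2(\mathbb C)}\|\Tr g\|_{L^2(D)}+\|\Tr\psi\|_{L^2(\mathbb C\setminus D)}\|\Tr g\|_{L^2(\mathbb C)}=\Oh .\qedhere
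\]
\end{proof}

\section{Discretisation of the Optimal Control Problem}\label{sec:discr}

Let $X_1,\dots,X_N$ be the points of $h\mathbb Z\cap[-6L,6L]$. Then $N\le C/h$ and $\sqrt N/\eps\le Ch^{-3/2}$. From now on $P=P(t)$ and $Q=Q(t)$ refer to moving positions $\Phi(t)$. The discrete state $y_h(t)=\sum_i\alpha_i(t)\delta_\eps(\cdot-\Phi_i(t))$, with velocity $v_h:=f'(y_h)$, is defined by
\begin{equation}\label{eq:scheme}
\begin{aligned}
 P\big(\partial_ty_h+\partial_xf(y_h)-\nu\partial_{xx}y_h-\chi u\big)&=0,&\qquad y_h(0)&=P(0)y_0,\\
 \dot\Phi_i&=v_h(\Phi_i,t),&\Phi_i(0)&=X_i .
\end{aligned}
\end{equation}
The discrete adjoint $p_h(t)\in V(\Phi(t))$ uses the same particles and solves
\begin{equation}\label{eq:adjscheme}
 P\big(\partial_tp_h+v_h\partial_xp_h+\nu\partial_{xx}p_h\big)=0,\qquad p_h(T)=P(T)(y_d-y_h(T)).
\end{equation}
For the Burgers flux these are the weak formulations of \cite[section 4]{MP}, tested with particle functions as in the implementation described there. We test the initial condition in the same way. Thus $y_h(0)$ is the orthogonal projection of $y_0$, and not the quasi-interpolant used in the error analysis of \cite{MP}. The discrete problem is
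\[
 (\mathcal P_h)\qquad\text{minimise }\hat J_h(u):=J(y_h(u),u)\quad\text{over }U_{ad}.
\]

\begin{Theorem}\label{thm:exist}
For all $h,\eps,\nu>0$ and $u\in C[0,T]$, the systems \eqref{eq:scheme} and \eqref{eq:adjscheme} have unique solutions on $[0,T]$, and the particles do not collide. The map $u\mapsto(\alpha,\Phi)$ is smooth from $C[0,T]$ to $C^1[0,T]^{2N}$, and
\begin{equation}\label{eq:energy}
 \|y_h(t)\|\le\|y_0\|+\|\chi\|\,\|u\|_{L^1(0,T)} .
\end{equation}
\end{Theorem}
\begin{proof}
For distinct positions the Gram matrix is invertible. So \eqref{eq:scheme} is a system of ordinary differential equations which is smooth in $(\alpha,\Phi)$ and affine in $u$. Testing with $y_h$ gives \eqref{eq:energy}, because $\ip{\partial_xf(y_h)}{y_h}=0$.

By lemma \ref{lem:inverse}, $v_h$ and $\partial_xv_h$ are bounded on the interval of existence, with bounds depending on $h,\eps$ and $u$. Hence the positions stay bounded and their distances decay at most exponentially. The Gram matrix then stays uniformly invertible, and $\alpha$ stays bounded by \eqref{eq:energy}. The solution is therefore global, and it depends smoothly on $u$. Finally, \eqref{eq:adjscheme} is a linear system with continuous coefficients.
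\end{proof}

We call pairwise distinct $C^1$ paths \emph{admissible} on a time interval if
\begin{equation}\label{eq:admissible}
 |\Phi_i(t)-\Psi(t;0,X_i)|\le\eps\qquad\text{and}\qquad|\dot\Phi_i(t)|\le M+1\qquad\text{for all }i .
\end{equation}
The paths of \eqref{eq:scheme} will turn out to be admissible.

\begin{Lemma}\label{lem:adapted}
Let the first condition in \eqref{eq:admissible} hold at time $t$, and let $\psi$ be adapted at time $t$. Then
\[
 \|Q\psi\|\le\max_i\dist(\psi,V^{(i)})=\Oh .
\]
\end{Lemma}
\begin{proof}
We multiply $\psi$ by a fixed smooth cut-off which equals $1$ on $[-3L,3L]$ and is supported in $S=[-4L,4L]$. This changes $\psi$ by $\Oh$ in $H$ and preserves the derivative bounds.

For $x\in S$ take $\ell$ and $I$ from lemma \ref{lem:mass}. The interval $\Psi(0;t,I)$ lies in $[-6L,6L]$, so it contains at least $18\ell^2/\eps^2-1$ of the points $X_j$. Since $\eps\le\ell/2$, the corresponding particles lie within $\ell$ of $x$. Thus \eqref{eq:count} holds even after one particle is removed, and theorem \ref{thm:approx} applies to each $V^{(i)}$.
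\end{proof}

We now prove stability. The operators $\Lin$ and $\Adj$ are still those of the exact solution.

\begin{Theorem}\label{thm:stab}
Let the paths be admissible on $[t_1,t_2]\subset[0,T]$ and let $z\in C^1([t_1,t_2];H^2(\R))$. With all suprema taken over $[t_1,t_2]$,
\begin{align}
 \sup\|z\|&\le Ch^{-6}\big(\|z(t_1)\|+\sup\|P\Lin z\|+\sup\|Qz\|\big),\label{eq:stab}\\
 \sup\|z\|&\le Ch^{-6}\big(\|z(t_2)\|+\sup\|P\Adj z\|+\sup\|Qz\|\big).\label{eq:stabadj}
\end{align}
\end{Theorem}
\begin{proof}
\emph{Reduction.} Lemma \ref{lem:proj} gives $\|\dot P\|\le N(M+1)/\eps\le Ch^{-2}$. Differentiating $QPz=0$ and $PQz=0$ yields
\[
 Q\partial_t(Pz)=\dot PPz,\qquad P\partial_t(Qz)=-\dot PQz .
\]
By lemmas \ref{lem:basic} and \ref{lem:inverse}, the spatial parts of $\Lin$ and $\Adj$ map $V(\Phi)$ to $H$ with norm at most $Ch^{-3}$. Up to sign they are adjoint to each other. Hence
\begin{equation}\label{eq:offdiag}
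 \|Q\Lin Pz\|+\|Q\Adj Pz\|\le Ch^{-3}\|Pz\|,\qquad\|P\Lin Qz\|+\|P\Adj Qz\|\le Ch^{-3}\|Qz\| .
\end{equation}
For \eqref{eq:stab} it is therefore enough to show, for functions $e=Pe$, that
\begin{equation}\label{eq:reduced}
 E\le Ch^{-3}E_0,\qquad\text{where}\quad E:=\sup\|e\|,\quad E_0:=\|e(t_1)\|+\sup\|P\Lin e\| .
\end{equation}

\emph{Duality.} Let $t_0\in[t_1,t_2]$, and let $\psi$ and $q$ be as in theorem \ref{thm:dual}. By \eqref{eq:pairing},
\[
 \ip{e(t_0)}\psi=\ip{e(t_1)}{q(t_1)}+\int_{t_1}^{t_0}\ip{P\Lin e}q+\ip{Q\Lin e}{Qq}\,dt .
\]
Theorem \ref{thm:dual} and lemma \ref{lem:adapted} give $\|q\|\le C$ and $\|Qq\|=\Oh$. With \eqref{eq:offdiag} we obtain
\begin{equation}\label{eq:means}
 |\ip{e(t_0)}\psi|\le CE_0+\Oh E .
\end{equation}

\emph{G\aa rding inequality.} We work at a fixed time $t_0$. Let $\kappa\in(0,1)$ be a constant to be chosen, and let $0\le\psi_0\in C_0^\infty(-1,1)$ have integral $1$. To each $x_0\in[-L,L]$ we assign
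\[
 s:=\mu_{t_0}([x_0-2R_2,x_0+2R_2]),\quad r:=\frac{\kappa\nu}s,\quad I:=(x_0-r,x_0+r),\quad\psi_I:=\psi_0\Big(\frac{\cdot-x_0}r\Big).
\]
Since $r\le R_2$, we have $m_2\le s\le m_3$ on $I$. Thus $\psi_I$ satisfies \eqref{eq:enddata}, with constants depending on $\kappa$. Theorem \ref{thm:state} gives
\[
 |\partial_xv|\le C_1s^2/\nu=C_1\kappa^2\nu/r^2\qquad\text{on }I,
\]
where $C_1$ does not depend on $\kappa$. From $|e(x)-r^{-1}\ip e{\psi_I}|\le\int_I|\partial_xe|\,dx$ for $x\in I$ we get
\[
 \int_Ie^2\,dx\le8r^2\int_I(\partial_xe)^2\,dx+4r^{-1}\ip e{\psi_I}^2 .
\]
Choose a finite cover of $[-L,L]$ by such intervals from which no member can be removed. No point lies in more than two of them. As $r\ge c\kappa\nu$, there are at most $C/(\kappa\nu)$ intervals. Outside $[-L,L]$ we have $|\partial_xv|\le C$. We fix $\kappa$ with $16C_1\kappa^2\le1$ and sum over the cover. This gives
\begin{equation}\label{eq:garding}
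 \int_\R|\partial_xv|\,e^2\,dx\le\nu\|\partial_xe\|^2+C\|e\|^2+C\nu^{-3}\max_I\ip e{\psi_I}^2 .
\end{equation}

\emph{Energy estimate.} Since $e=Pe$,
\[
 \frac{d}{dt}\|e\|^2+2\nu\|\partial_xe\|^2=-\int_\R\partial_xv\,e^2\,dx+2\ip{P\Lin e}e .
\]
We insert \eqref{eq:garding} and \eqref{eq:means}. Gronwall's lemma yields $E^2\le C\nu^{-3}(E_0^2+\Oh E^2)$. As $\nu\ge h^{3/2}$, the last term can be absorbed, and \eqref{eq:reduced} follows.

\emph{The adjoint estimate.} Let $w:=Pz$ and $t_0\in[t_1,t_2]$. Let $e=Pe$ solve the linear system $P\Lin e=0$ on $[t_0,t_2]$ with $e(t_0)=w(t_0)$. By \eqref{eq:pairing} and \eqref{eq:reduced},
\[
 \|w(t_0)\|^2=\ip{e(t_2)}{w(t_2)}-\int_{t_0}^{t_2}\ip e{P\Adj w}\,dt
 \le Ch^{-3}\|w(t_0)\|\big(\|w(t_2)\|+\sup\|P\Adj w\|\big).
\]
Together with \eqref{eq:offdiag} this proves \eqref{eq:stabadj}.
\end{proof}

We can now state the main result.

\begin{Theorem}\label{thm:main}
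Assume \eqref{eq:regime}. Then for every $k\ge0$, uniformly in $t\in[0,T]$ and $u\in U_{ad}$,
\[
 \|y_h(t)-y(t)\|_{H^k}+\|p_h(t)-p(t)\|_{H^k}+\max_i|\Phi_i(t)-\Psi(t;0,X_i)|=\Oh .
\]
\end{Theorem}
\begin{proof}
Let $z:=y_h-y$. By \eqref{eq:energy} and lemmas \ref{lem:basic} and \ref{lem:inverse},
\begin{equation}\label{eq:apriori}
 \|z(t)\|_{H^k}\le C_kh^{-3k/2}.
\end{equation}
Lemma \ref{lem:adapted} gives $\|z(0)\|=\|Q(0)y_0\|=\Oh$. Let $T'\in(0,T]$ be maximal such that $\|z\|\le h^{20}$ on $[0,T']$.

On this interval $\|z\|_\infty\le(\|z\|\|\partial_xz\|)^{1/2}\le h^9$, and so $|\dot\Phi_i-v(\Phi_i,t)|\le Ch^9$. By lemma \ref{lem:shadow} the paths are admissible on $[0,T']$. Lemma \ref{lem:adapted} then gives $\|Qz\|=\|Qy\|=\Oh$. Subtracting \eqref{eq:state} from \eqref{eq:scheme} we find
\[
 P\Lin z=-P\partial_x\big(f(y+z)-f(y)-f'(y)z\big).
\]
By lemma \ref{lem:inverse} and duality, $P\partial_x$ has norm at most $Ch^{-3/2}$ on $H$. Hence $\|P\Lin z\|\le Ch^7\|z\|$, and \eqref{eq:stab} yields
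\[
 \sup_{[0,T']}\|z\|\le\Oh+Ch\sup_{[0,T']}\|z\| .
\]
Thus $\|z\|=\Oh$ on $[0,T']$, and $T'=T$ by continuity. Interpolation with \eqref{eq:apriori} gives the estimate in every $H^k$. Lemma \ref{lem:shadow} gives the estimate for the positions.

Now let $\tilde z:=p_h-p$. By theorem \ref{thm:dual} and lemma \ref{lem:adapted}, $\|Q\tilde z\|=\|Qp\|=\Oh$. Also $\tilde z(T)=-Pz(T)-Qp(T)=\Oh$ in $H$. From \eqref{eq:adjscheme} and lemma \ref{lem:inverse} we get
\begin{equation}\label{eq:adjres}
 \|P\Adj\tilde z\|=\|P\Adj p_h\|=\|P((v-v_h)\partial_xp_h)\|\le\Oh\,(1+\|\tilde z\|).
\end{equation}
Therefore \eqref{eq:stabadj} gives $\|\tilde z\|=\Oh$. The pointwise bounds in the proof of theorem \ref{thm:dual} imply $\|p\|_{H^k}\le C_kh^{-2k}$, by the argument used for \eqref{eq:decay}. The same bound holds for $p_h$ by lemma \ref{lem:inverse}. Interpolation completes the proof.
\end{proof}

Optimising first and then discretising leads to the approximate derivative
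\[
 G_h(u)w:=\sigma\ip uw_{H^1(0,T)}-\int_0^T\ip\chi{p_h(t)}\,w(t)\,dt .
\]
Discretising first leads to $\hat J_h'(u)$. The latter also accounts for the dependence of the particle positions on the control, which \eqref{eq:adjscheme} ignores.

\begin{Theorem}\label{thm:gradient}
Assume \eqref{eq:regime}. Uniformly in $u\in U_{ad}$ and $w\in H^1(0,T)$ with $\|w\|_\infty\le1$,
\[
 |G_h(u)w-\hat J'(u)w|+|\hat J_h'(u)w-G_h(u)w|=\Oh .
\]
\end{Theorem}
\begin{proof}
The first term is bounded by \eqref{eq:grad} and theorem \ref{thm:main}. For the second, we first show that the full residual
\[
 \mathcal R:=\partial_ty_h+\partial_xf(y_h)-\nu\partial_{xx}y_h-\chi u
\]
is small. Lemma \ref{lem:adapted} and theorem \ref{thm:main} give $\dist(y_h,V^{(i)})=\Oh$. By lemma \ref{lem:proj},
\begin{equation}\label{eq:insensitive}
 \sum_i\|(\partial_{\Phi_i}P)y_h\|=\Oh .
\end{equation}
Hence $Q\partial_ty_h=\dot Py_h=\Oh$ in $H$. Also $Q\partial_ty=\Oh$, since $\nu\partial_ty$ is adapted. Using $P\mathcal R=0$ and \eqref{eq:state} we obtain
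\[
 \|\mathcal R\|=\big\|Q\big(\partial_t(y_h-y)+\partial_x(f(y_h)-f(y))-\nu\partial_{xx}(y_h-y)\big)\big\|=\Oh .
\]

Let $z$, $\phi_i$ and $P_w=\sum_i\phi_i\partial_{\Phi_i}P$ be the derivatives of $y_h$, $\Phi_i$ and $P$ with respect to $u$ in the direction $w$. They vanish at $t=0$. Put $E:=\sup\|z\|$. We have
\[
 \dot\phi_i=\partial_xv_h(\Phi_i,t)\,\phi_i+(f''(y_h)z)(\Phi_i,t),
\]
and $\partial_xv_h\le K+1$ by theorem \ref{thm:main}. Since lemma \ref{lem:inverse} applies to $z$, it follows that $|\phi_i|\le C\sup\|z\|_\infty\le Ch^{-1}E$. Differentiating $Qy_h=0$ and $P\mathcal R=0$ gives
\[
 Qz=P_wy_h,\qquad P\Lin z-wP\chi=-P_w\mathcal R+P\partial_x((v-v_h)z).
\]
By \eqref{eq:insensitive}, lemma \ref{lem:proj} and theorem \ref{thm:main}, both right hand sides have norm at most $\Oh E$. Now \eqref{eq:stab} yields $E\le Ch^{-6}$, so both are $\Oh$.

By \eqref{eq:pairing}, \eqref{eq:offdiag} and \eqref{eq:adjres},
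\[
 \frac{d}{dt}\ip z{p_h}=\ip{P\Lin z}{p_h}+\ip z{P\Adj p_h}+\ip{Qz}{Q\Adj p_h}=\ip\chi{p_h}\,w+\Oh .
\]
We integrate over $(0,T)$ and insert the result into
\[
 \hat J_h'(u)w=\sigma\ip uw_{H^1(0,T)}-\ip{z(T)}{p_h(T)}-\ip{Qz(T)}{y_d-y_h(T)} .\qedhere
\]
\end{proof}

\begin{Theorem}\label{thm:controls}
The problems $(\mathcal P)$ and $(\mathcal P_h)$ have solutions. Under \eqref{eq:regime}, every solution $u_h$ of $(\mathcal P_h)$ satisfies
\[
 \hat J(u_h)-\min_{U_{ad}}\hat J\le2\sup_{U_{ad}}|\hat J_h-\hat J|=\Oh .
\]
Let $\mathcal U$ be the solution set of $(\mathcal P)$. If $\hat J(u)-\min\hat J\ge c\,\nu^m\dist_{H^1}(u,\mathcal U)^2$ on $U_{ad}$ for some fixed $m\ge0$, then $\dist_{H^1}(u_h,\mathcal U)=\Oh$.
\end{Theorem}
\begin{proof}
Minimising sequences are bounded in $H^1(0,T)$. A subsequence converges weakly and uniformly to an admissible control. The tracking terms are continuous under uniform convergence. For $(\mathcal P_h)$ this follows from theorem \ref{thm:exist}. For $(\mathcal P)$ it follows from $|y|\le M$ and the contraction estimate
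\begin{equation}\label{eq:contraction}
 \|y(u)(T)-y(\tilde u)(T)\|_{L^1}\le\|\chi\|_{L^1}\|u-\tilde u\|_{L^1(0,T)} .
\end{equation}
Weak lower semicontinuity of the norm gives existence. The estimates follow from theorem \ref{thm:main} and the minimality of $u_h$.
\end{proof}

\begin{remark}
The results concern the semi-discrete scheme with exact integrals. In a cluster the Gaussians form a very ill-conditioned basis, and we claim no polynomial bound for the coefficients $\alpha_i$. The space itself depends on the positions in a well-conditioned way, by lemma \ref{lem:proj}. An implementation in this regime will need a stable basis of $V(\Phi)$.
\end{remark}

\section{Inviscid Limit and Sharpness}\label{sec:limit}

In this section we assume $f''>0$. Let $y_\ent$ be the entropy solution of \eqref{eq:state} with $\nu=0$, and let $\hat J_\ent(u):=J(y_\ent(u),u)$. By \cite{Kr} and lemma \ref{lem:basic}, $y(t)\to y_\ent(t)$ in $L^1$ as $\nu\to0$. The limit is bounded by $M$, has total variation at most $C$ and satisfies \eqref{eq:contraction}.

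The next lemma rests on the rate $\nu|\log\nu|$ for convex Hamilton--Jacobi equations, see \cite{CD,CG}. We include a short proof which covers our source term.

\begin{Lemma}\label{lem:viscous}
For $0<\nu\le\frac12$, $t\in[0,T]$ and $u\in U_{ad}$,
\[
 \|y(t)-y_\ent(t)\|^2+|\hat J(u)-\hat J_\ent(u)|\le C\nu|\log\nu| .
\]
\end{Lemma}
\begin{proof}
Let $Y$ and $Y_\ent$ be the primitives of $y$ and $y_\ent$ which vanish at $-\infty$. We differentiate the equation for $Y$ with respect to $\nu$. Then $\theta:=\partial_\nu Y$ is the bounded solution of $\Dop\theta=\partial_xy$, $\theta(0)=0$. Hence $\theta\le KT$.

For the lower bound put $\omega:=K+1-\partial_xy\in[1,C/\nu]$ and $c_0:=\min_{[-M,M]}f''$. Then
\[
 \Dop\log\omega=\frac{f''(y)(\partial_xy)^2-\chi'u}\omega+\nu\frac{(\partial_x\omega)^2}{\omega^2}\ge-c_0\partial_xy-C,
\]
because $(\partial_xy)^2/\omega\ge-\partial_xy-K-1$. So $\Dop(c_0\theta+\log\omega)\ge-C$, and the maximum principle gives $\theta\ge-C|\log\nu|$. Integration in $\nu$ yields $\|Y-Y_\ent\|_\infty\le C\nu|\log\nu|$.

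Consequently $|\ip{y-y_\ent}g|\le C\nu|\log\nu|\operatorname{TV}(g)$ for every integrable $g$ of bounded variation. We take $g=y-y_\ent$ and, at time $T$, $g=\frac12(y+y_\ent)-y_d$.
\end{proof}

\begin{Theorem}\label{thm:inviscid}
Assume \eqref{eq:regime}. Uniformly in $t\in[0,T]$ and $u\in U_{ad}$,
\[
 \|y_h(t)-y_\ent(t)\|^2+|\hat J_h(u)-\hat J_\ent(u)|\le C\nu|\log\nu| .
\]
The functional $\hat J_\ent$ has minimisers in $U_{ad}$, and the solutions $u_h$ of $(\mathcal P_h)$ satisfy
\[
 |\hat J_h(u_h)-\min\hat J_\ent|+|\hat J_\ent(u_h)-\min\hat J_\ent|\le C\nu|\log\nu| .
\]
As $h\to0$, their $H^1(0,T)$ distance to the set of these minimisers tends to zero. For $\eps=h^{1-\gamma}$ and $\nu=h^{3/2-2\gamma}$ the bounds are $Ch^{3/2-2\gamma}|\log h|$.
\end{Theorem}
\begin{proof}
The first estimate combines theorem \ref{thm:main} and lemma \ref{lem:viscous}. Minimisers exist as in theorem \ref{thm:controls}, and the second estimate follows from the first.

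Any sequence $u_h$ with $h\to0$ is thus minimising for $\hat J_\ent$. A subsequence converges weakly in $H^1(0,T)$ and uniformly to a minimiser $\bar u$. The tracking terms converge by \eqref{eq:contraction}. Hence $\|u_h\|_{H^1}\to\|\bar u\|_{H^1}$, and the convergence is strong.
\end{proof}

Finally we show that the scale $\eps\sqrt h$ cannot be improved by any other rule for moving the particles or choosing their coefficients. Condition \eqref{eq:regime} is not assumed here.

\begin{Theorem}\label{thm:sharp}
Fix $u\in U_{ad}$ and $t\in(0,T]$ such that $y_\ent(t)$ has a jump of size $j>0$. Let $\Sigma_h$ be the set of all linear combinations of at most $N\le C/h$ translates of $\delta_\eps$, and let $h,\eps,\nu\to0$. Then, for small $h$ and with $c>0$ depending on $j$,
\[
 \inf_{\phi\in\Sigma_h}\|\phi-y_\ent(t)\|^2\ge c\,\eps\sqrt h .
\]
If $\nu|\log\nu|/(\eps\sqrt h)\to0$, then moreover
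\[
 \liminf_{h\to0}\ \inf_{\phi\in\Sigma_h}\|\phi-y(t)\|_\infty\ge j/2 .
\]
\end{Theorem}
\begin{proof}
Put $d:=\eps\sqrt h$. Lemma \ref{lem:inverse} gives $\|\phi'\|_\infty\le Cd^{-1}\|\phi\|_\infty$ on $\Sigma_h$.

Fix $S>0$ and $0<\vartheta<j/2$, and suppose $\|\phi\|_\infty\le S$. At the position $x_0$ of the jump, one of the two one-sided limits of $y_\ent(t)$ differs from $\phi(x_0)$ by at least $j/2$. For small $h$ there is therefore an interval $I$ with end point $x_0$ such that
\begin{equation}\label{eq:miss}
 |\phi-y_\ent(t)|\ge\vartheta\quad\text{a.e. on }I,\qquad|I|=c(S,\vartheta,j)\,d .
\end{equation}

For the first claim we may assume $\|\phi-y_\ent(t)\|^2\le d$. We have $|\phi|\ge\|\phi\|_\infty/2$ on an interval of length $cd$, and $|y_\ent|\le M$. Hence $\|\phi\|_\infty\le C$, and \eqref{eq:miss} with $\vartheta=j/4$ gives the claim.

For the second claim we may assume $\|\phi\|_\infty\le M+j$. By \eqref{eq:miss} and lemma \ref{lem:viscous},
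\[
 \|\phi-y(t)\|_\infty\ge\vartheta-|I|^{-1/2}\|y(t)-y_\ent(t)\|\ge\vartheta-C(\vartheta,j)\big(\nu|\log\nu|/d\big)^{1/2}.
\]
We let $h\to0$ and then $\vartheta\to j/2$.
\end{proof}

\section{Conclusion}

We have determined the resolution of the Gaussian particle method for control problems with shocks. For $\eps=h^a$ and $\nu=h^b$ the critical line is $b=a+\frac12$. For smaller $b$, state, adjoint and both discrete gradients are accurate to all orders, so the particles of the state are also sufficient for the adjoint. For larger $b$ and strictly convex flux, a shock layer cannot be approximated uniformly. For such fluxes the method solves the inviscid control problem with any order below $3/2$ in the cost. The same order holds for the squared $L^2$ error of the state, where it is optimal for widths $\eps\ge h$.

We have not treated the critical line itself, and our gradient estimates refer to the viscous problem with the same $\nu$. Time discretisation and several space dimensions also remain open. In the latter case the zero counting in theorem \ref{thm:approx} needs a substitute.

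\begin{thebibliography}{99}

\bibitem{BHKM} A.~Borichev, A.~Hartmann, K.~Kellay and X.~Massaneda, Geometric conditions for multiple sampling and interpolation in the Fock space, \emph{Adv. Math.} 304 (2017), 1262--1295.

\bibitem{CB} C.~Calcaterra and A.~Boldt, Approximating with Gaussians, arXiv:0805.3795.

\bibitem{CP} M.~Campos Pinto, Smooth particle methods without smoothing, arXiv:1112.1859.

\bibitem{CPZ} C.~Castro, F.~Palacios and E.~Zuazua, An alternating descent method for the optimal control of the inviscid Burgers equation in the presence of shocks, \emph{Math. Models Methods Appl. Sci.} 18 (2008), 369--416.

\bibitem{CD} L.-P.~Chaintron and S.~Daudin, Optimal rate of convergence in the vanishing viscosity for quadratic Hamilton--Jacobi equations, preprint, 2025.

\bibitem{CG} M.~Cirant and A.~Goffi, Convergence rates for the vanishing viscosity approximation of Hamilton--Jacobi equations: the convex case, preprint, 2025.

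\bibitem{CoP} A.~Cohen and B.~Perthame, Optimal approximations of transport equations by particle and pseudoparticle methods, \emph{SIAM J. Math. Anal.} 32 (2000), 616--636.

\bibitem{Da} D.~Darrow, Sharp Gaussian approximation on the line, arXiv:2612.31705.

\bibitem{DF} T.~A.~Driscoll and B.~Fornberg, Interpolation in the limit of increasingly flat radial basis functions, \emph{Comput. Math. Appl.} 43 (2002), 413--422.

\bibitem{Er} T.~Erd\'elyi, Bernstein-type inequalities for linear combinations of shifted Gaussians, \emph{Bull. London Math. Soc.} 38 (2006), 124--138.

\bibitem{ED} G.~L.~Eyink and T.~D.~Drivas, Spontaneous stochasticity and anomalous dissipation for Burgers equation, \emph{J. Stat. Phys.} 158 (2015), 386--432.

\bibitem{FS} Y.~Farjoun and B.~Seibold, An exactly conservative particle method for one dimensional scalar conservation laws, \emph{J. Comput. Phys.} 228 (2009), 5298--5315.

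\bibitem{GU} M.~Giles and S.~Ulbrich, Convergence of linearized and adjoint approximations for discontinuous solutions of conservation laws, parts 1 and 2, \emph{SIAM J. Numer. Anal.} 48 (2010), 882--904 and 905--921.

\bibitem{HR} T.~Hangelbroek and A.~Ron, Nonlinear approximation using Gaussian kernels, \emph{J. Funct. Anal.} 259 (2010), 203--219.

\bibitem{KR} M.~Kirchhart and C.~Rieger, A particle method without remeshing, arXiv:1909.07449.

\bibitem{Kr} S.~N.~Kru\v zkov, First order quasilinear equations in several independent variables, \emph{Math. USSR Sb.} 10 (1970), 217--243.

\bibitem{LSU} O.~A.~Lady\v zenskaja, V.~A.~Solonnikov and N.~N.~Ural'ceva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, American Mathematical Society, 1968.

\bibitem{Lu} B.~J.~Lucier, A moving mesh numerical method for hyperbolic conservation laws, \emph{Math. Comp.} 46 (1986), 59--69.

\bibitem{MMP} J.~Marburger, N.~Marheineke and R.~Pinnau, Adjoint-based optimal control using meshfree discretizations, \emph{J. Comput. Appl. Math.} 235 (2011), doi:10.1016/j.cam.2010.12.018.

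\bibitem{MP} J.~Marburger and R.~Pinnau, Optimal control for Burgers equation using particle methods, arXiv:1309.7619.

\bibitem{Ra} P.-A.~Raviart, An analysis of particle methods, in \emph{Numerical Methods in Fluid Dynamics}, Lecture Notes in Math. 1127, Springer, 1985, 243--324.

\bibitem{SSUM} P.~Sch\"afer Aguilar, J.~M.~Schmitt, S.~Ulbrich and M.~Moos, On the numerical discretization of optimal control problems for conservation laws, \emph{Control Cybernet.} 48 (2019), no.~2.

\bibitem{Sc} A.~H.~Schatz, An observation concerning Ritz--Galerkin methods with indefinite bilinear forms, \emph{Math. Comp.} 28 (1974), 959--962.

\bibitem{Ta} E.~Tadmor, Local error estimates for discontinuous solutions of nonlinear hyperbolic equations, \emph{SIAM J. Numer. Anal.} 28 (1991), 891--906.

\bibitem{Zh} K.~Zhu, \emph{Analysis on Fock Spaces}, Springer, 2012.

\end{thebibliography}

\end{document}
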